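# Approximation Algorithms and Hardness for Technology Diffusion with Vertex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the technology diffusion model of Goldberg and Liu, a vertex $v$ activates once doing so places it in a connected component of at least $\theta(v)$ active vertices. Könemann, Sadeghian and Sanità approximated the smallest seed set that activates an $n$-vertex graph within $O(\min\{r,l\}\log n)$, where $r$ is the diameter and $l$ is the number of distinct thresholds. They left open the version with vertex costs, and the version in which only a given number of vertices must activate. We give a deterministic polynomial-time $O(\min\{l,\sqrt n\}\log^3 n)$-approximation for both at once. With costs, the dependence on $l$ is essentially optimal: unless $\mathrm{FPT}=\mathrm{W}[2]$, no polynomial-time algorithm has ratio $l^{1-\delta}n^{o(1)}$ for a fixed $\delta>0$, even if every cost is 0 or 1. With general costs, the same lower bound holds on graphs of diameter two.

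**Keywords:** Approximation Algorithms, Technology Diffusion, Hardness of Approximation

## 1 Introduction

A new network protocol is of little use to its first adopters. A sponsor who wants it deployed must pay some participants to switch, and hope that the others follow. Whom should the sponsor pay?

Kempe, Kleinberg and Tardos [9] studied such questions in models where a participant reacts to its neighbours. Goldberg and Liu [5] observed that the value of a protocol depends instead on how many parties can be reached through it, and they proposed a model based on connected components. The known algorithms for that model charge the same amount for every seed. In practice, upgrades differ widely in price, and some participants have already upgraded. This paper studies how costs change the problem.

### 1.1 Non-local threshold model with costs

We are given an undirected graph $G=(V,E)$ on $n$ vertices, thresholds $\theta(v)\in[n]=\{1,\dots,n\}$, rational costs $c(v)\ge0$, and a target $Q\in[n]$. Initially the vertices of a *seed set* $S$ are active. An inactive vertex $v$ activates if its component in the graph induced by $v$ and the active vertices has at least $\theta(v)$ vertices. The final active set does not depend on the order of activations, and it is monotone in $S$.

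The *weighted technology diffusion* problem (WTD) asks for a cheapest seed set that activates at least $Q$ vertices. We write $l$ for the number of distinct thresholds and $r$ for the diameter.

### 1.2 Earlier work and our results

For unit costs, $Q=n$ and thresholds at least two, Goldberg and Liu [5] obtained ratio $O(rl\log n)$ and proved a logarithmic lower bound. Könemann, Sadeghian and Sanità [10] improved the ratio to $O(\min\{r,l\}\log n)$. Both papers search for a cascade that grows from a single component. With costs, such a cascade can be arbitrarily worse than the optimum, as shown in [10], where general costs and general $Q$ are posed as open problems. To our knowledge, no ratio better than the trivial $n$ was known for WTD.

**Theorem 1.** *WTD has a deterministic polynomial-time $O(\min\{l,\sqrt n\}\log^3 n)$-approximation algorithm.*

The ratio is thus polylogarithmic when thresholds come from a geometric progression with fixed ratio, the case that [5] considers realistic. It also follows that a little slack in the thresholds suffices for a polylogarithmic ratio (Corollary 2.8). Without slack, the factor $l$ is necessary.

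**Theorem 2.** *Fix $\delta\in(0,1)$ and a computable, nondecreasing, unbounded function $g$.*

1. *Unless $\mathrm{FPT}=\mathrm{W}[2]$, WTD has no polynomial-time $l^{1-\delta}n^{1/g(n)}$-approximation.*
2. *Unless $\mathrm P=\mathrm{NP}$, WTD has no polynomial-time $2^{\log^{1-\delta}n}$-approximation.*

*Both statements hold for $Q=n$ and costs in $\{0,1\}$. If one vertex may have a larger cost, both hold on graphs of diameter two.*

This is the sense in which we use $n^{o(1)}$ in the abstract. Of the two guarantees in [10], the one in terms of $l$ therefore survives the introduction of costs, up to logarithms, and the one in terms of $r$ does not. The 0/1 case is just the unit-cost problem with a set of existing adopters.

Our algorithm builds components recursively. It must reach thresholds exactly, although the components it finds may overlap. It must also pay for recursive solutions with a factor $1+o(1)$, since this loss compounds. We meet both requirements by combining a primal-dual procedure, in the style of Jain and Vazirani [8], with a bounded search for the expensive components. As in [10], the basic subroutine is the quota node-weighted Steiner tree algorithm of [11, 13].

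Our lower bound uses overlaps between components to evaluate monotone formulas of depth four. The method of producing hard formulas by hashing is due to Marx [12]; see [6] for recent work on such formulas. We use the expanders of [7] to keep the number of thresholds nearly linear in the gap.

## 2 An $O(l\log^3 n)$ approximation algorithm

Logarithms are to base two, and we assume that $n$ exceeds a suitable constant. Put
$$\varepsilon=1/\lceil\log n\rceil,\qquad k=\lceil\log n/\log\log n\rceil,$$
so that $(\log n)^{O(k)}=n^{O(1)}$. To *guess* a quantity is to try its polynomially many values and keep the cheapest outcome.

**Normalization.** Vertices of threshold 1 activate by themselves, so we give them cost zero. Let $S^*$ be an optimal seed set containing all of them. If the zero-cost vertices are feasible, we return them. Otherwise we guess the largest cost $c_{\max}>0$ in $S^*$.

Add a vertex $o$ adjacent to all others, with threshold $Q+1$ and infinite cost, and count it in $n$ from now on. A seed set avoiding $o$ is feasible exactly when it activates $o$.

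Replace $c(u)$ by $n(1+\lfloor nc(u)/c_{\max}\rfloor)$ if $c(u)\le c_{\max}$, and by $\infty$ otherwise. Relative to the scaled costs $n^2c/c_{\max}$, no cost decreases and the cost of $S^*$ at most doubles. We may thus assume that all finite costs are integers in $[n,2n^2]$.

**Clusters.** List the vertices activated by $S^*$ in an order in which every non-seed meets its threshold at its turn. A *cluster* is a component of the graph induced by a prefix of this list. If a cluster $A$ has at least two vertices and $v$ is its last vertex, then the components of $G[A-v]$ are clusters, the *children* of $A$. One largest child is *heavy*, and the others are *light*.

Write $c^*(A)=c(S^*\cap A)$. The set $S^*\cap A$ activates all of $A$, and every vertex of $A\setminus S^*$ has threshold at most $|A|$. The first vertex of $A$ is a seed, so $c^*(A)\ge n$.

**Tolls and the table.** A seed set *reaches* $(a,t)$ if it activates $a$ in a final component of size at least $t$. A set $S$ *lifts* $(s,t)$ to $(s,q)$ if $S\cup S'$ reaches $(s,q)$ whenever $S'$ reaches $(s,t)$. The *toll* of a vertex set $T$ at level $t$ is
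$$c_t(T)=\sum_{u\in T:\ \theta(u)>t}c(u).$$
To *pay* the toll is to add these vertices to the seed set. Let $d_t(u,a)$ be the least toll of a $u,a$-path, including its ends. Tolls are nonincreasing in $t$.

**Lemma 2.1.** *Let $S$ reach $(a,t)$, and let $T\ni a$ be connected. If $S$ contains every vertex of $T-a$ of threshold above $t$, then $S$ reaches $(u,t)$ for all $u\in T$.*

*Proof.* Otherwise some vertex of $T$ is adjacent to the final component of $a$ and stays inactive. It is not a seed, so its threshold is at most $t$, a contradiction. ∎

We maintain a table that stores, for each $(a,t)\in V\times[n]$, a set reaching $(a,t)$. Its cost is $\phi(a,t)$, with $\phi(a,t)=\infty$ if no set is stored. The table is *closed* if $\phi(a,t)$ is nondecreasing in $t$ and
$$\phi(a,t)\le\phi(u,t)+d_t(u,a)\qquad\text{for all }u,a,t.$$
By Lemma 2.1, any table can be closed in polynomial time without increasing an entry.

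We use the following result of [11, 13], stated as in [10]. Given nonnegative vertex weights, a root and a quota, a minimum-weight tree that contains the root and spans at least the quota of vertices can be approximated within $O(\log n)$ in polynomial time.

**Lemma 2.2.** *Let $p$ be polynomially bounded nonnegative integer profits. For some $\gamma=O(\log n)$, a polynomial-time procedure $\mathrm{Tree}(a,t,p,b)$ returns a connected set $T\ni a$ with $c_t(T)\le\gamma b$, or fails. If a connected set $T^*\ni a$ has $c_t(T^*)\le b$, then the procedure succeeds and $p(T)\ge p(T^*)$.*

*Proof.* Use tolls as weights, deleting vertices of infinite toll. Attach $(n+1)p(u)$ leaves of weight zero to each $u$. Run the cited algorithm with quota $(n+1)P$ for every integer $P\le p(V)$. Return the most profitable result of toll at most $\gamma b$. ∎

**Merging clusters.** The next lemma is the core of the algorithm.

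**Lemma 2.3.** *Given a closed table, a polynomial-time procedure $\mathrm{Step}(s,t,q)$ returns a set lifting $(s,t)$ to $(s,q)$, or fails. It has the following guarantee.*

*Let $A$ be a cluster with children $A_0,\dots,A_m$, and let $s\in A_0$. Let $t_j\in[n]$ bound all thresholds in $A_j\setminus S^*$. For $j\ge1$ put $f_j=\max_{a\in A_j}\phi(a,t_j)$. Let $F=\sum_{j\ge1}f_j$ be finite, and let $\sigma$ be the $(k+1)$-st largest $f_j$, or $0$ if $m\le k$. Then $\mathrm{Step}(s,t_0,|A|)$ returns a set of cost at most*
$$(1+4\varepsilon)F+\sigma+Kc^*(A),\qquad\text{where }K=O(\log^3n).$$

We first describe the procedure. Let $q=|A|$, $b=c^*(A)$ and $\rho=(\gamma+1)b$. Let $v$ be the last vertex of $A$, and fix a neighbour $a_j\in A_j$ of $v$ for every $j$.

Call the $k'=\min\{k,m\}$ indices $j\ge1$ with the largest $f_j$ *expensive*, and number them so that $f_1\le\dots\le f_{k'}$. Let $\beta_j$ be $f_j$ rounded up to a multiple of $\varepsilon F/k$. Let $F'=\sum_{j>k'}f_j$. We guess $v,b,F,F',\sigma,k'$ and $\beta_1,\dots,\beta_{k'}$. There are at most $(k/\varepsilon+2)^k=n^{O(1)}$ choices for the $\beta_j$.

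The procedure keeps a set of *open* pairs, initially just $(s,t_0)$. To open another pair, it buys the corresponding table entry. Define $\psi(a,t)$ as the minimum of $\phi(a,t)$ and all values $d_{t'}(u,a)$ with $(u,t')$ open and $t'\ge t$. Once the open pairs are reached, paying $\psi(a,t)$ reaches $(a,t)$.

The procedure also keeps a set $J$ of expensive indices, initially all of them. On one branch of its search we will maintain the invariant
$$\psi(a_j,t_j)\le\rho\quad\text{for }j=0\text{ and for all expensive }j\notin J.\tag{1}$$
This holds initially, since $d_{t_0}(s,a_0)\le b$. For the analysis, put $R=\bigcup_{j\in J}A_j$ and $U=\bigcup_{j\notin J}A_j$. These sets partition $A-v$.

A *piece* is a triple $(a,t,T)$, where $a$ is a neighbour of $v$ and $T\ni a$ is connected in $G-v$. Within Step, all calls to Tree are made in $G-v$. Let $\mathrm{Best}(j,p)$ be the most profitable piece $(a,t,\mathrm{Tree}(a,t,p,b))$ with $\phi(a,t)\le\beta_j$. The pair $(a_j,t_j)$ is a candidate, so this piece has profit at least $p(A_j)$. Finally, set
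$$Y=F'+(k+1)\rho+K_0b,$$
where $K_0=O(\log^3n)$ is fixed in Lemma 2.4.

> **ALGORITHM 1: Trial**
>
> **Input:** The open pairs and the set $J$.
>
> 1. Set $H=\emptyset$, $\lambda=0$, and $y_u=0$ for all $u$. While $y(H)<(1+\varepsilon)Y$ and $\lambda\le Y$:
>    - For all neighbours $a$ of $v$, all $t\in[n]$ and all $b'\in\{0,\dots,b\}$, form the piece with $T=\mathrm{Tree}(a,t,y,b')\cup\mathrm{Tree}(a,t,\mathbf 1_{V\setminus H},b')$, if both calls succeed.
>    - If some such piece satisfies $T\not\subseteq H$, $\ \psi(a,t)\le\min\{y(T),\sigma+\rho\}$ and $c_t(T)\le\varepsilon\lambda|T\setminus H|$, *accept* one and add its set $T$ to $H$.
>    - Otherwise increase $\lambda$, and every $y_u$ with $u\notin H$, by one.
>
>    Let $H_1$ be the resulting set $H$.
> 2. For $j\in J$ in increasing order, compute $\mathrm{Best}(j,\mathbf 1_{V\setminus H})$, *record* it, and add its set $T_j$ to $H$.
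> 3. If $|H|\ge q-1$, *succeed*. Otherwise do the following for each $j\in J$, and *fail*. Set $p=y$ on $H_1$ and $p=0$ elsewhere. Then, $2k/\varepsilon$ times, record $\mathrm{Best}(j,p)$ and set $p$ to zero on its vertices.

A trial takes polynomial time. Throughout, $y_u\le\lambda$ for all $u$, with equality for $u\notin H_1$ at the end of phase 1. In the next three lemmas we assume correct guesses and invariant (1).

**Lemma 2.4.** *For a suitable $K_0=O(\log^3n)$, we always have $y(U)\le Y$.*

*Proof.* Fix $j\notin J$. Put $\psi_j=\psi(a_j,t_j)$, which is at most $\sigma+\rho$, and $x_j=2\gamma c^*(A_j)/\varepsilon$.

Suppose that $y(A_j)\ge\psi_j$ and $\lambda|A_j\setminus H|>x_j$. The piece formed from $a_j$, $t_j$ and $b'=c^*(A_j)$ has $y(T)\ge y(A_j)$, has $|T\setminus H|\ge|A_j\setminus H|>0$, and has toll at most $\varepsilon x_j$. It can therefore be accepted.

So whenever $\lambda$ is raised, either $y(A_j)<\psi_j$ or $\lambda|A_j\setminus H|\le x_j$. Each raise adds $|A_j\setminus H|$ to $y(A_j)$. Raises of the first kind form an initial segment and leave $y(A_j)\le\psi_j+|A_j|$. A raise of the second kind adds at most $|A_j|$ if $\lambda=0$, and at most $\lfloor x_j/\lambda\rfloor$ otherwise. Hence
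$$y(A_j)\le\psi_j+2|A_j|+x_j(1+\ln x_j).$$
Sum over $j\notin J$, using $\sum\psi_j\le F'+(k+1)\rho$, $\ n\le b$ and $x_j=n^{O(1)}$. ∎

**Lemma 2.5.** *A successful trial yields a set that, together with the opened entries, lifts $(s,t_0)$ to $(s,q)$. Its cost is at most*
$$(1+\varepsilon)^2Y+\sigma+\sum_{j\in J}(\beta_j+\gamma b)+O(\rho).$$

*Proof.* Let $H^-$ be the union of all accepted pieces but the last, so $y(H^-)<(1+\varepsilon)Y$. Pay the tolls of these pieces. Each toll is at most $\varepsilon$ times the $y$-value of the vertices that its piece newly covered, so the total is at most $\varepsilon y(H^-)$.

Group these pieces by the connected components of their intersection graph. In each group choose a piece $(a,t,T)$ with the largest $t$, and pay $\psi(a,t)\le y(T)$. By Lemma 2.1, the whole group activates. The chosen pieces are disjoint, so these payments total at most $y(H^-)$.

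Activate the last accepted piece separately, for at most $\sigma+\rho+2\gamma b$. Activate each $T_j$ for at most $\beta_j+\gamma b$.

All of $H$ is now active, and every component of $G[H]$ contains a neighbour of $v$. So $v$ sees a component of size at least $|H|+1\ge q$. Finally, pay $d_q(v,s)\le b$. This buys $v$ if $\theta(v)>q$, so $v$ activates in either case, and Lemma 2.1 shows that $(s,q)$ is reached. ∎

The lifting property in this proof does not depend on the guesses or on (1). Only the cost bound does.

**Lemma 2.6.** *If the trial fails, then for some $j\in J$ a recorded piece $(u,t,T)$ satisfies $\phi(u,t)\le\beta_j$ and $T\cap A_j\neq\emptyset$.*

*Proof.* First suppose that $|H_1\setminus R|<|U|$. Then some vertex of $U$ lies outside $H_1$, so $\lambda\le y(U)\le Y$. Phase 1 therefore ended with $y(H_1)\ge(1+\varepsilon)Y$.

The set $(H_1\setminus R)\setminus U$ is smaller than $U\setminus H_1$, and every vertex of the latter has the maximum value $\lambda$. Thus $y(H_1\setminus R)\le y(U)\le Y$, and so $y(H_1\cap R)\ge\frac\varepsilon2y(H_1)$. Hence some $j\in J$ has
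$$y(H_1\cap A_j)\ge\frac{\varepsilon}{2k}\,y(H_1)>0.$$
As long as the pieces recorded for $j$ in phase 3 avoid $A_j$, each one removes at least this much profit from outside $A_j$. There is less than $y(H_1)$ such profit. So one of the $2k/\varepsilon$ pieces meets $A_j$.

Now suppose that $|H_1\setminus R|\ge|U|$. If $T_i$ meets $A_j$ for some $i<j$ in $J$, we are done, because $\beta_i\le\beta_j$. Assume that this never happens. During phase 2, let $R'$ be the union of the sets $A_j$, $j\in J$, not yet processed. We claim that
$$|H\setminus R'|\ge q-1-|R'|.$$
This holds at the start. When $i$ is processed, removing $A_i$ from $R'$ adds $|A_i\cap H|$ to the left side. The piece $T_i$ then adds at least $|A_i\setminus H|$ new vertices, none of them in the remaining $R'$. The left side thus grows by at least $|A_i|$, which proves the claim. At the end $|H|\ge q-1$, so the trial succeeds, a contradiction. ∎

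*Proof of Lemma 2.3.* Run a trial. If it fails, branch over all $j\in J$ and all recorded pieces $(u,t,T)$ with $\phi(u,t)\le\beta_j$. In each branch, open $(u,t'')$ for the largest $t''$ with $\phi(u,t'')\le\beta_j+\rho$, remove $j$ from $J$, and recurse with a fresh trial. The search has depth at most $k$ and degree $(\log n)^{O(1)}$, so it has polynomial size. Return the cheapest successful outcome.

Consider the branch given by Lemma 2.6, and put $t'=\max\{t,t_j\}$. The set $T\cup A_j$ is connected and has toll at most $\rho$ at level $t'$. Hence $d_{t'}(u,a_j)\le\rho$. Moreover $\phi(u,t')\le\beta_j+\rho$. This is immediate if $t'=t$, and it follows from closure and $\phi(a_j,t_j)\le\beta_j$ if $t'=t_j$. Therefore $t''\ge t'\ge t_j$, and (1) is preserved.

By Lemma 2.6, a trial with $J=\emptyset$ cannot fail, so these branches lead to a success. Each opened entry costs at most $\beta_j+\rho$, and $\sum_j\beta_j\le F-F'+\varepsilon F$. Together with Lemma 2.5 and $(1+\varepsilon)^2\le1+3\varepsilon$, this gives the stated cost. ∎

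We can now give the algorithm. The procedure Run is defined in Section 3 and is not needed for the bound in this section.

> **ALGORITHM 2: BuildTable**
>
> 1. Store $\{a\}$ for each pair $(a,1)$, and close the table. Call this round 1.
> 2. In each of the rounds $2,\dots,n$:
>    - From the current table, compute $\mathrm{Step}(s,t,q)$ and $\mathrm{Run}(s,t,q)$ for all $s$ and all $t<q$.
>    - For each $s$, and for $q$ in increasing order, consider every union of an entry $(s,t)$ with one of these sets lifting $(s,t)$ to $(s,q)$. Store it for $(s,q)$ if it is cheaper.
>    - Close the table.
> 3. Return the entry for $(o,Q+1)$.

**Theorem 2.7.** *Algorithm 2 is an $O(l\log^3n)$-approximation algorithm for WTD.*

*Proof.* Let $1=\vartheta_1<\vartheta_2<\cdots$ list the number 1 and all thresholds, at most $l+2$ values in all. For a cluster $A$, let $i(A)$ be the largest $i$ with $\vartheta_i\le|A|$. Every vertex of $A\setminus S^*$ has threshold at most $\vartheta_{i(A)}$. We show by induction on $|A|$ that after round $|A|$,
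$$\phi(a,\vartheta_{i(A)})\le(K+1)\,i(A)\,|A|^{6\varepsilon}c^*(A)\qquad\text{for all }a\in A.\tag{2}$$
Since $n^{6\varepsilon}\le64$, applying (2) to a cluster containing $o$ proves the theorem.

If $i(A)=1$, then $A\subseteq S^*$ and (2) is clear. Otherwise put $i=i(A)$, and let $A'\subseteq A$ be a minimal cluster with $i(A')=i$. Its children $A_0,\dots,A_m$, with $A_0$ heavy, all have smaller index. Put $t_j=\vartheta_{i(A_j)}$ and $f_j=\max_{a\in A_j}\phi(a,t_j)$ for $j\ge0$. By induction, at the start of the round,
$$f_j\le(K+1)(i-1)|A_j|^{6\varepsilon}c^*(A_j).$$
Choose $s\in A_0$. Lemma 2.3 applied to $A'$, followed by closure along paths in $A$, gives
$$\phi(a,\vartheta_i)\le f_0+(1+4\varepsilon)F+\sigma+(K+1)c^*(A).\tag{3}$$

Call a light child *tiny* if $|A_j|\le2|A|/k$. Fewer than $k/2$ light children are not tiny. If $\sigma>0$, then $k+1$ light children have $f_j\ge\sigma$. Hence $\sigma\le\frac2k\sum_{\text{tiny}}f_j$.

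Substitute this into (3). For large $n$,
$$1+4\varepsilon\le2^{6\varepsilon}\qquad\text{and}\qquad1+4\varepsilon+2/k\le(k/2)^{6\varepsilon}.$$
The second inequality holds because $2/k\le(2+o(1))\varepsilon\log\log n$, while $6\ln(k/2)\ge4\log\log n$. Light children have size at most $|A|/2$, so the coefficient of every $f_j$ is at most $(|A|/|A_j|)^{6\varepsilon}$. Summing over the disjoint children gives (2). ∎

**Corollary 2.8.** *For $0<\delta\le1$, we can find in polynomial time a seed set of cost $O(\delta^{-1}\log^4n)$ times the optimum that is feasible when all thresholds are divided by $1+\delta$.*

*Proof.* Replace each threshold in $[(1+\delta)^i,(1+\delta)^{i+1})$ by $\lceil(1+\delta)^i\rceil$. The optimum does not increase, and only $O(\delta^{-1}\log n)$ values remain. ∎

## 3 An $O(\sqrt n\log^3n)$ approximation algorithm

The analysis above pays $Kc^*(A)$ once per threshold. We now cross many thresholds together, using shared hitting sets. For a cluster $A$, write $f(A)=\max_{a\in A}\phi(a,|A|)$.

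**Lemma 3.1.** *Given a closed table, a polynomial-time procedure $\mathrm{Run}(s,t_0,q)$ returns a set lifting $(s,t_0)$ to $(s,q)$, or fails. It has the following guarantee.*

*Let $s\in A^0\subset\dots\subset A^p$ be clusters, each the heavy child of the next, with $|A^0|=t_0$ and $|A^p|=q$. Let $F<\infty$ be the sum of $f$ over the light children of $A^1,\dots,A^p$. Then the returned set costs at most $10F+O(K\sqrt q)\,c^*(A^p)$.*

*Proof.* Guess $F$ and $b=c^*(A^p)$, and put $D=\lceil\sqrt q\rceil$. A *point* is an integer in $[t_0,q)$.

*Intervals.* For $t_0\le t<t'\le q$, give the interval $I=[t,t')$ a weight $w(I)$ equal to the cost of $\mathrm{Step}(s,t,t')$, or $\infty$ if that call fails. To buy $I$ is to buy this set. Call $I$ *cheap* if $w(I)\le2F/D+Kb$.

The *jumps* $I_i=[\,|A^{i-1}|,|A^i|\,)$ partition the points. Let $F_i$ be the part of $F$ contributed by the children of $A^i$. Since $\sigma\le F_i/(k+1)$, Lemma 2.3 gives, for large $n$,
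$$w(I_i)\le1.2F_i+Kb.\tag{4}$$
Call a jump *ordinary* if it is cheap and has length at most $D$. At most $D$ jumps are not cheap, and at most $D$ are longer than $D$. So the jumps that are not ordinary have total weight at most $W=2F+2DKb$.

*The initial set.* We grow a set $B$ of seeds. Let $C_t$ be the component of $s$ in the graph induced by $s$, the current set $B$, and all vertices of threshold at most $t$. By Lemma 2.1, a superset of $B$ that reaches $(s,t)$ activates $C_t$.

For each positive multiple $q'\le q$ of $D$, find the least $t$, if there is one, for which $\mathrm{Tree}(s,t,\mathbf 1,b)$ in $G$ has at least $q'$ vertices. Put that tree's vertices of threshold above $t$ into $B$. This costs at most $D\gamma b$ in total.

Call a point $t$ *regular* if it lies in a cheap interval and satisfies $|C_t|\ge t-2D$ for this initial $B$. Every point $t$ of an ordinary jump $I_i$ is regular. Indeed, $A^{i-1}$ has more than $t-D$ vertices and has toll at most $b$ at level $|A^{i-1}|\le t$. So a tree with more than $t-2D$ vertices was bought at a level at most $t$, unless $t<2D$, in which case the inequality is trivial.

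*Hitting constraints.* For a regular point $t$, let $\tau(t)$ be the largest right end of a cheap interval containing $t$. Define
$$Z_t=C_{\tau(t)},\qquad X_t=N[Z_t]\setminus(C_t\cup B),$$
where $N[\cdot]$ denotes the closed neighbourhood. For the other points put $X_t=\emptyset$. Call $t$ *passed* if the seed set $C_t\cup B$ reaches $(s,t+1)$. A passed point stays passed as $B$ grows.

We claim that if $t$ lies in an ordinary jump $I_i$ and is not passed, then $S^*\cap A^i$ meets $X_t$. Suppose it does not. If $A^i\not\subseteq Z_t$, then some $u\in A^i\setminus Z_t$ is adjacent to $Z_t$. This vertex is not in $B$, and $\theta(u)>\tau(t)\ge|A^i|$. So $u\in S^*\cap X_t$, a contradiction. Therefore $A^i\subseteq Z_t$, and hence $S^*\cap A^i\subseteq C_t\cup B$. It follows that $C_t\cup B$ activates $A^i$, which has more than $t$ vertices. Then $t$ is passed, again a contradiction.

By the claim, the following system is feasible for every $B$ containing the initial set. It has variables $x_u\ge0$ for vertices of finite cost and $z_I\ge0$ for intervals of finite weight:
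$$\sum_uc(u)x_u\le b,\qquad\sum_Iw(I)z_I\le W,$$
$$x(X_t)+\sum_{I\ni t}z_I\ge1\quad\text{for every point }t\text{ that is not passed.}$$
A solution is given by $S^*\cap A^p$ together with the jumps that are not ordinary.

Perform $6D$ iterations. In each, solve the current system and add to $B$ a set meeting every constrained $X_t$ with $x(X_t)\ge1/2$. The greedy algorithm costs at most $1+\ln n$ times any fractional hitting set [1], so an iteration costs $O(\log n)b$. If a system is infeasible, abandon the guess.

At the end, every point that is not passed is of one of two types.

- **Type 1:** $\sum_{I\ni t}z_I\ge1/2$ in at least $3D$ iterations. The sum of the vectors $z$, multiplied by $2/(3D)$, fractionally covers these points and has weight at most $4W$. Interval matrices are totally unimodular, so we can buy intervals of total weight at most $4W$ that cover them all.
- **Type 2:** $X_t$ was hit in at least $3D$ iterations. The quantity $|Z_t\cap(C_t\cup B)|$ starts at $t-2D$ or more and never decreases. It grows with each hit, because the new seed belongs to the new $Z_t$. Hence $|Z_t|\ge t+D$.

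*The sweep.* Buy $B$ and set $t=t_0$. While $t<q$, proceed as follows. If $t$ is passed or of type 1, increase $t$ by one. Otherwise buy the cheap interval defining $\tau(t)$, and increase $t$ by $D$.

By induction, our purchases lift $(s,t_0)$ to $(s,t)$ for the current $t$. At a passed point they activate $C_t\cup B$. At a point of type 1 they include an interval containing $t$. At a point of type 2 they reach $(s,\tau(t))$ and therefore activate $Z_t$. This argument does not depend on the guesses.

The sweep buys at most $D$ cheap intervals, for at most $2F+DKb$. Adding $4W$ and $c(B)$ gives the stated bound. ∎

**Theorem 3.2.** *Algorithm 2 is an $O(\sqrt n\log^3n)$-approximation algorithm for WTD.*

*Proof.* For a sufficiently large constant $C$, we show that every cluster $A$ satisfies $f(A)\le CK\sqrt{|A|}\,c^*(A)$ after round $|A|$. This is clear for singletons.

Let $m=|A|\ge2$, and follow heavy children from $A$ down to a singleton $\{s\}$. Fewer than 400 jumps along this chain are longer than $m/400$. Cross each of these with Step, and cross each of the at most 400 maximal sequences of other jumps with Run. Algorithm 2 considers this concatenation.

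A light child $A'$ in a long jump has size at most $m/2$. By (4) and induction, it contributes at most
$$1.2\,CK\sqrt{m/2}\;c^*(A')\le0.85\,CK\sqrt m\;c^*(A').$$
A light child in any other jump has size at most $m/400$. By Lemma 3.1, it contributes at most $0.5\,CK\sqrt m\,c^*(A')$.

These light children are pairwise disjoint. The remaining terms, including $c(s)$ and the final closure, total $O(K\sqrt m)\,c^*(A)$, with a constant independent of $C$. The induction therefore closes for large $C$. Apply the bound to a cluster containing $o$. ∎

Theorems 2.7 and 3.2 prove Theorem 1.

## 4 Complexity

Throughout this section $Q=n$. Consider a monotone formula over a variable set $X$ of the form
$$\Phi=\bigwedge_{i=1}^{L}\ \bigvee_{\tau\in\mathcal T_i}\ \bigwedge_{w\in\tau}\ \bigvee_{x\in w}x.$$
We call $i$ a *stage*, $\tau$ a *term* and $w\subseteq X$ a *clause*. Every stage has a term and every term has a clause, but a clause may be empty. Occurrences of a clause in different terms count as different clauses. Let $\mathcal W_i$ be the set of clauses of stage $i$. A set $X'\subseteq X$ *satisfies* stage $i$ if it meets every clause of some term in $\mathcal T_i$.

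**Lemma 4.1.** *Given $\Phi$ and an integer $h\ge1$, we can construct in time polynomial in $|\Phi|$ and $h$ a WTD instance with $X\subseteq V$, costs in $\{0,1\}$ and $L+1$ thresholds, such that:*

- *(a) if $X'$ satisfies every stage, then there is a feasible seed set of cost $|X'|$;*
- *(b) if $S$ is feasible and $c(S)\le h$, then $|S\cap X|\le c(S)$ and $S\cap X$ satisfies all but at most $h$ stages.*

*Proof.* A *wire* is a path on $h+2$ new vertices. The vertices of cost 1 are the variables, one *gate* $g_\tau$ for each term, the vertices of one wire for each clause, and the vertices of one *access wire* for each stage. Let $M$ be one more than the number of these vertices, and put
$$\theta_1=M\Big(1+\sum_i|\mathcal W_i|\Big),\qquad\theta_{i+1}=\theta_i+M|\mathcal W_i|.$$
The vertices of cost 0 form a path $P_0$ on $\theta_1$ vertices and, for each clause $w$, a path $P_w$ on $M$ vertices. Fix $s\in P_0$ and add the following edges.

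- Join $s$ to every variable.
- Join the first vertex of the wire of $w$ to the variables in $w$, and join its last vertex to a vertex of $P_w$.
- Join the first vertex of the access wire of stage $i$ to $s$, and join its last vertex to all gates of stage $i$.
- For $\tau\in\mathcal T_i$, join $g_\tau$ to a vertex of $P_w$ for each $w\in\mathcal W_i$ that is **not** in $\tau$.

Wires of stage $i$ have threshold $\theta_i$, and gates of stage $i$ have threshold $\theta_{i+1}$. All other vertices have threshold $\theta_{L+1}$.

(a) Seed $X'$ and all vertices of cost 0. Suppose inductively that the component of $s$ contains the paths $P_w$ of all stages before $i$. Its size is then at least $\theta_i$. Choose a term $\tau\in\mathcal T_i$ all of whose clauses meet $X'$. The wires of these clauses activate and attach their paths $P_w$. The access wire activates too.

The gate $g_\tau$ is adjacent to all the other paths of stage $i$. It therefore sees at least $\theta_{i+1}$ vertices and activates, which attaches those paths as well. After stage $L$, the component meets every threshold and the whole graph activates.

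(b) We may assume that $S$ contains all vertices of cost 0. It suffices to show that every stage not satisfied by $S\cap X$ has a gate in $S$. Suppose that stage $i$ is a counterexample.

Activate the non-seeds one at a time. Fewer than $\theta_1$ vertices lie outside $P_0$, so every activation takes place in the component of $P_0$. Let $u$ be the first non-seed of threshold at least $\theta_{i+1}$ to activate. It exists because the gates of stage $i$ must activate. Let $C$ be the component of $u$ at that moment, so $|C|\ge\theta_{i+1}$.

Any route from $P_0$ to a path $P_w$ of a stage $j>i$ traverses a whole wire of stage $j$. Such a wire has at least two non-seeds, both of threshold at least $\theta_{i+1}$, so one of them is still inactive. Hence $C$ contains no path $P_w$ of a later stage.

Choose a clause $w\in\mathcal W_i$ disjoint from $S$. If $u$ is a gate $g_\tau$ of stage $i$, choose $w\in\tau$. This is possible because stage $i$ is not satisfied.

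The outside neighbours of $P_w$ and its wire are the variables in $w$ and some gates of stage $i$. All of these are non-seeds of threshold at least $\theta_{i+1}$. Before $u$ activated, they therefore separated $P_w$ and its wire from $P_0$, so the non-seeds on this wire are still inactive. By the choice of $w$, the vertex $u$ is not a gate adjacent to $P_w$. Thus $C$ misses $P_w$ as well, and
$$|C|\le\theta_{i+1}-M+(M-1)<\theta_{i+1},$$
a contradiction. ∎

To obtain diameter two, add a vertex adjacent to all others, with cost $h+1$ and threshold equal to the new number of vertices. Unless it is seeded, it activates exactly when all other vertices are active. So (a) and (b) remain true, with one more threshold.

For the first part of Theorem 2 we need few hash functions with a small range. Guruswami, Umans and Vadhan [7, Theorem 1.3] prove the following. For fixed $\alpha>0$, and for $2\le h\le N$ and $\xi>0$, there is an explicit map $\Gamma:[N]\times[L]\to[R]$ with
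$$L=O\big((\log N\log h/\xi)^{1+1/\alpha}\big),\qquad R\le L^2h^{1+\alpha},$$
such that every $h$-element set $X'$ satisfies $|\Gamma(X'\times[L])|\ge(1-\xi)Lh$.

Take $\xi=1/(2h)$. Each map $\Gamma(\cdot,i)$ that is not injective on $X'$ loses at least one image, so at least half of the maps are injective on $X'$. By repeating the family, we may assume that $L>2h$ without changing the asymptotic bound on $L$. Every set of at most $h$ elements is then mapped injectively by more than $h$ of the maps.

*Proof of Theorem 2.* (1) We reduce from Hitting Set, which is $\mathrm W[2]$-complete [3]. The input is a nonempty family $\mathcal E$ of subsets of $X=[N]$ and a parameter $\kappa$. The question is whether some $\kappa$ elements meet every member of $\mathcal E$. By padding, assume that $|\mathcal E|\le N$. If $N$ is below a suitable computable function of $\kappa$, we use exhaustive search.

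Otherwise put $h=\lceil N^{1/\kappa}\rceil$ and $\alpha=2/\delta$, and take $\Gamma$ as above. Following Marx [12], create one stage for each $i\in[L]$. It has one term for each tuple $(y_1,\dots,y_\kappa)\in[R]^\kappa$, with the clauses
$$\{x\in E:\ \Gamma(x,i)\in\{y_1,\dots,y_\kappa\}\},\qquad E\in\mathcal E.$$
Apply Lemma 4.1 to this formula and $h$.

A hitting set of size at most $\kappa$ satisfies every stage, so it gives a feasible seed set of cost at most $\kappa$. Conversely, let $S$ be feasible with $c(S)\le h$. By (b), the set $S\cap X$ satisfies some stage $i$ whose map is injective on $S\cap X$. The elements of $S\cap X$ mapped into the satisfied tuple form a hitting set of size at most $\kappa$.

We have $R\le(h\log N)^{O(1)}$, so $R^\kappa\le N^{O(1)}$ once $N$ is large in terms of $\kappa$. Hence $N\le n\le N^C$ for a constant $C$ that depends only on $\delta$. Also $l=O((h\log^2N)^{1+\delta/2})$. Consequently
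$$\kappa\,l^{1-\delta}n^{1/g(n)}\le O\big(\kappa\,h^{1-\delta/2}\log^2N\big)\,N^{C/g(N)}\le h$$
once $N$ exceeds a computable function of $\kappa$. An algorithm with the stated ratio would thus return a set of cost at most $h$ exactly on the yes-instances. This would give $\mathrm{FPT}=\mathrm W[2]$.

(2) Dinur and Safra [2] (see also [4]) show that, for every fixed $\delta>0$, it is NP-hard to approximate within $2^{\log^{1-\delta}|\Phi|}$ the fewest true variables needed to satisfy a monotone AND of ORs of ANDs. Such a formula has our form, with singleton clauses.

Put $h=|X|$, repeat every stage $h+1$ times, and apply Lemma 4.1. By (a) and (b), the two optima are equal. The size grows polynomially, and this is absorbed by using the cited result with $\delta/2$. ∎

## 5 Further Work

Unless $\mathrm{FPT}=\mathrm W[2]$, Theorems 1 and 2 determine the approximability of WTD as a function of $l$, up to factors $l^{\delta}n^{o(1)}$. We do not know whether $\sqrt n$ is the right dependence on $n$ alone. It would also be interesting to reduce $\log^3n$ to $\log n$, and to replace our enumeration, whose running time is a large polynomial, by something practical.

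Our lower bound needs vertices that are active for free. They could equally be given cost 1 and threshold 1. The bound does not apply to unit costs with all thresholds at least two.
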